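# Polynomial-Time Learning of Threshold Networks from the Final States of Cascades

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for reconstructing a threshold network rely on knowing when each node became active. Often only the seeds and the final active set are recorded. Linear threshold models are known to be statistically learnable from such data, but no polynomial-time algorithm has been available for networks with cycles. We give one for independently drawn seeds, provided that the weights entering each node sum to at most a constant below one. It applies to every directed graph. The number of cascades is logarithmic in the number of nodes and polynomial in the in-degree, the inverse seed probability and the inverse accuracy. A second algorithm learns arbitrary monotone activation functions at a cost exponential in the in-degree. We show that polynomial and exponential dependence on the degree, respectively, are necessary.

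## 1 Introduction

In a threshold model, a node of a network becomes active once the pressure from its active neighbors reaches a private threshold. The idea goes back to Granovetter (1978). Its formalization by Kempe, Kleinberg and Tardos (2003), the linear threshold (LT) model, is one of the two standard models of social influence, the other being the independent cascade model. Nonlinear versions describe complex contagion and bootstrap percolation. Using any of these models for prediction or intervention requires the network and its weights, which usually have to be learned from past cascades.

Learning is well understood when activation times are recorded (Netrapalli & Sanghavi, 2012; Pouget-Abadie & Horel, 2015). Times separate causes from effects and split the problem into one regression per node. With independent seeds, the first round of each cascade already suffices (Chen et al., 2021). Without times, an active neighbor of a node may be either a cause or a consequence of its activation, and the regression is biased.

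Amin, Heidari and Kearns (2014) posed the problem of learning a network from seeds and final sets alone, and solved it for independent cascades on trees. Further classes of sparse graphs were treated with chosen seeds (Supeesun & Fakcharoenphol, 2017) and with a single random source (Hoffmann & Caramanis, 2019), again for independent cascades. For threshold models, the general guarantees are statistical. Narasimhan, Parkes and Singer (2015) bounded the sample complexity for fixed thresholds. He, Xu, Kempe and Liu (2016) proved that the LT model with random thresholds is properly PAC learnable when the graph is known and the incoming weights sum to less than one by a margin. They pointed out that their result does not give an efficient algorithm. To our knowledge, efficient learning of LT networks from final sets has remained open, even for independent seeds.

Some methods predict outcomes without learning the network. Activation probabilities are coverage functions of the seed set, so they can be approximated on average under the uniform distribution (Feldman & Kothari, 2014), or by random features when a good feature distribution is available (Du et al., 2014; He et al., 2016). These guarantees neither identify edges nor extend to seed sets unlike those seen in training.

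We resolve the question for independent seeds and any fixed margin. Our main algorithm recovers all weights of an unknown directed LT network in polynomial time, with no restriction on cycles, degrees or the smallest weight. A second algorithm handles arbitrary monotone activation functions of bounded in-degree. Lower bounds show that the absence of times has a real cost.

The main algorithm rests on a simple fact. If all but two nodes are seeded, the cascade is short enough to be inverted explicitly. Such seed sets essentially never occur, but we can extrapolate toward them from typical ones. We do so with the smoothed inclusion–exclusion weights of Efron and Thisted (1976) and Orlitsky, Suresh and Wu (2016); related extrapolations appear in population recovery (Moitra & Saks, 2013). Accurate extrapolation needs growing order and would give only a quasi-polynomial algorithm. We show that at a *constant* order, the bias is a contraction as a function of the network. It can then be removed by repeated simulation, as in the iterative bias correction of Kuk (1995).

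Section 2 defines the problem. Section 3 presents the algorithms and their guarantees, Section 4 gives two applications, and Section 5 concludes. The proofs of the theorems are in the appendix.

## 2 Problem statement

### 2.1 Threshold models

Let $V$ be a set of $n$ nodes. Each node $v$ has a nondecreasing activation function $f_v:2^{V\setminus v}\to[0,1]$. Its *parents* $\partial v$ are the nodes on which $f_v$ depends, and the *strength* of the edge $u\to v$ is
$$\alpha_{uv}=\max_B\,[f_v(B\cup u)-f_v(B)].$$
The LT model is the case $f_v(B)=\sum_{u\in B}w_{uv}$ with $w_{uv}\ge0$ and $w_{vv}=0$. There $\alpha_{uv}=w_{uv}$.

We assume that $|\partial v|\le d$, where $d=n-1$ is allowed. We also assume a *slack* $s>0$, meaning that $f_v\le 1-s$ for every $v$. Some assumption of this kind is needed. The two orientations of a triangle with unit weights produce identical data, because any seed activates all three nodes.

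### 2.2 Cascades and observations

In each cascade, the nodes draw fresh independent thresholds $\theta_v$, uniform on $(0,1]$. A seed set $S$ is active initially. An inactive node $v$ becomes active when $f_v$, evaluated on the current active set, is at least $\theta_v$. The final set $A=A(S)$ is the smallest superset of $S$ with $f_v(A)<\theta_v$ for all $v\notin A$.

Each node $u$ is a seed with probability $q_u\in[\gamma,1-\gamma]$, independently of the other seeds and of the thresholds. The learner observes $m$ independent pairs $(S,A)$ and knows the bounds $d,s,\gamma$. We present the algorithms for known $q_u$, and remove this requirement in Appendix S1.6.

**Notation.** We take $s,\gamma,\varepsilon,\delta\in(0,1/2]$ and write
$$x_v=\mathbf 1\{v\notin A\},\qquad y_u=\mathbf 1\{u\notin S\},\qquad \rho_u=1-q_u .$$
For a set $C$, let $y^C=\prod_{u\in C}y_u$, and define $\rho^C$ likewise. Arrays are measured in the norm
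$$\|p\|=\max_v\sum_u|p_{uv}|.$$
The set of LT weight arrays with slack $s$ is $\mathcal W$, and the true array is $w^\star$. For $w\in\mathcal W$, put $s_v=1-\sum_uw_{uv}\ge s$. Running times count arithmetic operations and square roots.

**The network learning problem.** We consider two tasks, each to be solved with probability at least $1-\delta$.

1. *Parameter estimation:* find $\hat w$ with $\|\hat w-w^\star\|\le\varepsilon$ or, for general activation functions, find $\hat f$ with $\max_{v,B}|\hat f_v(B)-f_v(B)|\le\varepsilon$.
2. *Structure reconstruction:* find all edges, given that each has strength at least $\alpha$.

## 3 Learning threshold networks from final states

### 3.1 Learning algorithms

Both algorithms use the variables
$$\psi_u=1-\frac{1-y_u}{q_u},\qquad \chi_u=\frac{\psi_u}{\rho_u}=\frac{y_u}{\rho_u}-\frac{1-y_u}{q_u}.$$
They have mean zero and absolute value at most $1/\gamma$. The effect of seeding $u$ on the outcome of $v\neq u$ is
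$$I_{uv}=\mathbb E[x_v\chi_u]=\mathbb P(v\notin A\mid u\notin S)-\mathbb P(v\notin A\mid u\in S),$$
a version of the lift statistic of Amin et al. (2014). Given a tolerance $\tau$ and empirical means $\hat I_{uv}$ from a separate batch of cascades, we form the *candidate sets*
$$N_v=\{u\ne v:\hat I_{uv}\ge2\tau\}.\tag{1}$$
These contain all important parents, but also nodes whose effect is only indirect.

**Linear thresholds.** Define
$$\Phi(w)_{vv}=s_v,\qquad \Phi(w)_{uv}=w_{uv}(s_u+w_{vu})\quad(u\neq v).\tag{2}$$
If every node but $v$ is seeded, then $v$ stays inactive with probability $\Phi_{vv}$. Removing $u$ from the seeds raises this probability by $\Phi_{uv}$.

The map $\Phi$ can be inverted one pair at a time. Given an array $p$, put $\sigma_v=\max(p_{vv},s)$ and $P_{uv}=\max(p_{uv},0)$. For every pair of nodes, take the nonnegative solution of
$$a_{uv}(\sigma_u+a_{vu})=P_{uv},\qquad a_{vu}(\sigma_v+a_{uv})=P_{vu}.\tag{3}$$
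This solution exists and is unique, because $a\mapsto a(\sigma_u+P_{vu}/(\sigma_v+a))$ increases continuously from $0$ to $\infty$. It is found by solving a quadratic equation. Whenever $\sum_ua_{uv}>1-s$, rescale the weights entering $v$ to sum to $1-s$. Call the result $\operatorname{Inv}(p)\in\mathcal W$.

To approximate $\Phi$ from typical seed sets, let
$$\kappa=1-(1-s)(1-\gamma),\qquad k=\Big\lceil\frac2\kappa\ln\frac{1280}{s^2\kappa^4}\Big\rceil,\qquad X\sim\mathrm{Bin}(k,\kappa).$$
For $K\subseteq V$, define
$$\Psi_K=\sum_{j=0}^k(-1)^j\,\mathbb P(X\ge j)\sum_{T\subseteq K,\ |T|=j}\ \prod_{z\in T}\psi_z .$$
With $K_{uv}=(N_u\cup N_v)\setminus\{u,v\}$, our test functions are
$$Z_{vv}=\chi_v\Psi_{N_v},\qquad Z_{uv}=\chi_u\chi_v\Psi_{K_{uv}}\quad(u\in N_v).\tag{4}$$
They depend only on the seed set.

The *Iterated Extrapolation Estimator* (IEE) starts from $w^0=0$. In round $t$ it takes a fresh batch of cascades. For each one, it simulates a cascade of the network $w^t$ from the same seeds, with outcomes $x'_v$. Let $h^t_{uv}$ be the batch average of $(x_v-x'_v)Z_{uv}$ for $u\in N_v\cup v$, and zero otherwise. The update is
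$$\textbf{IEE:}\qquad w^{t+1}=\operatorname{Inv}\big(\Phi(w^t)+h^t\big).\tag{5}$$

**Theorem 1 (Learning linear threshold networks).** *Consider any LT network with slack $s$ and in-degree at most $d$. For some $D\le\min\{n,\,O(d/(s^7\gamma\varepsilon))\}$, the IEE returns $\hat w\in\mathcal W$ with $\|\hat w-w^\star\|\le\varepsilon$, with probability at least $1-\delta$, from*
$$m=\Big(\frac D\gamma\Big)^{O(k)}\,\frac{\ln(1/\varepsilon)}{\varepsilon^2}\,\ln\frac n{\varepsilon\delta}\quad\text{cascades,}\qquad k=O\Big(\frac{\ln(1/s)}{s+\gamma}\Big).$$
*Its running time is $O(n^2Dk\,m)$. Taking $\varepsilon=\alpha/3$ and keeping the weights above $\alpha/2$ reconstructs the structure.*

For fixed $s$, the order $k$ is bounded independently of all other parameters. The sample size is then $\mathrm{poly}(d,1/\gamma,1/\varepsilon)\ln(n/\delta)$. In particular, the algorithm runs in polynomial time on dense graphs, for every seed probability between $1/n$ and $1-1/n$. For fixed $\gamma$, it remains quasi-polynomial when the slack is only inverse polynomial in $n$.

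**General thresholds.** Here we compare cascades in which $v$ was seeded with cascades in which it was activated by others. For disjoint $T,U\subseteq V\setminus v$, define
$$R_v(T,U)=\frac{\mathbb P(T\subseteq S,\ U\cap A=\emptyset,\ v\in A\mid v\notin S)}{\mathbb P(T\subseteq S,\ U\cap A=\emptyset\mid v\in S)}.\tag{6}$$
The consequences of activating $v$ are the same in the numerator and the denominator. With empirical versions $\hat R_v$, the *Seed Swap Estimator* (SSE) is
$$\textbf{SSE:}\qquad\hat f_v(B)=\max_{\substack{T\subseteq B\cap N_v\\|T|\le d}}\ \ \min_{\substack{U\subseteq N_v\setminus T\\|U|\le d}}\hat R_v(T,U).\tag{7}$$

**Theorem 2 (Learning general threshold networks).** *Consider arbitrary nondecreasing activation functions with slack $s$ and in-degree at most $d$. With probability at least $1-\delta$, the SSE satisfies $\max_{v,B}|\hat f_v(B)-f_v(B)|\le\varepsilon$ given*
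$$m=(\gamma s)^{-O(d)}\,\varepsilon^{-2}\ln(n/\delta)$$
*cascades. Its running time is $O(n^2m)+nm\,(\varepsilon(\gamma s)^d)^{-O(d)}$. For $\varepsilon=\alpha/5$, the structure is reconstructed within the same bounds.*

Theorem 2 covers linear thresholds with unknown, node-dependent threshold distributions. It also covers bootstrap percolation with random immunity, where $f_v(B)=(1-s)\mathbf 1\{|B\cap\partial v|\ge r_v\}$.

### 3.2 The cost of missing activation times

Suppose that the first round of each cascade were observed. An LT weight $w_{uv}$ would be the effect of seeding $u$ on the probability that an unseeded $v$ activates in that round. For constant $\gamma$ and $\alpha$, the structure would follow from $O(\ln n)$ cascades, whatever the degree. General activation functions could be read off from the seed patterns on the parents, at a cost independent of the slack. Both properties fail for final sets.

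**Theorem 3 (Lower bounds).** *Let $d\ge2$ and $n\ge2d$. Any algorithm that decides, with probability at least $2/3$, whether a specified edge is absent or has strength at least $1/12$ needs*

i) *at least $(d-1)/4$ cascades for LT networks, even when $s=\gamma=1/2$;*

ii) *at least $(\gamma s)^{1-d}/3$ cascades for general threshold networks.*

Thus some polynomial dependence on $d$ is unavoidable in Theorem 1, and the exponent in the sample bound of Theorem 2 is optimal up to a constant factor.

## 4 Applications

### 4.1 Prediction for every seed set

**Corollary 1.** *Let $\hat w,w^\star\in\mathcal W$ with $\|\hat w-w^\star\|\le\varepsilon$. For every seed set, the activation probabilities of each node under the two networks differ by at most $\varepsilon/s$. The laws of the final set differ by at most $n\varepsilon$ in total variation.*

*Proof.* Use the live-edge representation recalled in Appendix S1.1. Couple the two parent choices, independently across nodes, so that each pair disagrees with probability at most $\varepsilon$. A union bound gives the second claim. The backward path from $v$ reaches an $\ell$-th node without an earlier disagreement with probability at most $(1-s)^{\ell-1}$. Hence the two paths differ with probability at most $\varepsilon\sum_{\ell\ge1}(1-s)^{\ell-1}=\varepsilon/s$. ∎

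For independent seeds and fixed slack, the IEE is therefore an efficient proper PAC learner of LT influence functions. It does not need the graph, and its predictions hold outside the training distribution.

### 4.2 Incomplete observations

In the incomplete observation model of He et al. (2016), each activation of a non-seed is reported independently with a known probability $r$.

**Corollary 2.** *Theorem 1 holds in this model with $m$ multiplied by $O(r^{-2})$.*

*Proof.* The IEE uses the observed outcomes only through averages of $x_v$ times a function of $S$. Replace $x_v$ by $y_v(1-\mathbf 1\{v\text{ is reported}\}/r)$. This variable has conditional mean $x_v$ given $(S,A)$, and absolute value at most $1/r$. Only the ranges in Hoeffding's inequality change. ∎

## 5 Conclusions and future work

Independent seeds make threshold networks efficiently learnable without activation times, however much feedback the network contains. The exponent in Theorem 1 is large and grows as both the slack and the seed probability decrease. We have not shown that this growth is necessary, and an algorithm polynomial in $1/s$ as well as the other parameters remains open. The analysis of the IEE also uses independence of the seeds, so it does not address arbitrary seed distributions.

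---

# Appendix

## S1 Analysis of the estimators IEE and SSE

We first state four propositions and deduce Theorems 1 and 2. The propositions are proved afterwards.

### S1.1 Ingredients for controlling the error

We use the live-edge representation of Kempe et al. (2003). Let each node $v$ independently choose the parent $u$ with probability $w_{uv}$, and no parent with probability $s_v$. For every seed set, the final set of the LT model has the same law as the set reachable from the seeds along the chosen edges.

Follow the chosen parents backward from $v$ until the path stops or revisits a node. Let $C_v\ni v$ be the set of visited nodes, and let $\mu_v^w$ be its law. The node $v$ stays inactive exactly when $C_v$ contains no seed, so
$$\mathbb E_w[x_v\mid S]=\sum_C\mu^w_v(C)\,y^C.\tag{S1}$$
Moreover, $\mu_v^w(\{v\})=\Phi(w)_{vv}$ and $\mu_v^w(\{u,v\})=\Phi(w)_{uv}$.

Fix the candidate sets, and let $\mathcal W_N$ consist of the arrays in $\mathcal W$ with $w_{uv}=0$ for $u\notin N_v$. For $u\in N_v\cup v$, define
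$$g(w)_{uv}=\mathbb E_w[x_vZ_{uv}],\qquad \Gamma(w)_{uv}=g(w)_{uv}-\Phi(w)_{uv}.$$
Set all other entries of $g$ and $\Gamma$ to zero. The array $\Gamma$ is the bias of the extrapolation.

**Proposition 1 (Candidate sets).** *Suppose that $|\hat I_{uv}-I_{uv}|\le\tau$ for all $u\ne v$.*

i) *In the LT model, $|N_v|\le1/(s\tau)$, and $w^\star_{uv}\le3\tau/(s\gamma)$ for $u\notin N_v$.*

ii) *In the general model, $|N_v|\le1/(\gamma\tau^2)$, and $\alpha_{uv}\le3\tau/(\gamma s)^d$ for $u\notin N_v\cup v$.*

**Proposition 2 (Stable inversion).** *For every $w\in\mathcal W$ and every array $p$,*
$$\|\operatorname{Inv}(p)-w\|\le 8s^{-2}\,\|p-\Phi(w)\|.$$

**Proposition 3 (Contraction of the bias).** *For $w,w'\in\mathcal W$,*
$$\|g(w)-g(w')\|\le43\kappa^{-3}\|w-w'\|.$$
*For $w,w'\in\mathcal W_N$,*
$$\|\Gamma(w)-\Gamma(w')\|\le\frac{s^2}{16}\|w-w'\|.$$

**Proposition 4 (Seed swap).** *In the general model, the denominator of (6) is at least $\gamma^{|T|}(\gamma s)^{|U|}$, and*
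$$f_v(T)\le R_v(T,U)\le f_v\big(V\setminus(U\cup v)\big).$$

### S1.2 Proofs of the learning theorems

By Hoeffding's inequality, the hypothesis of Proposition 1 holds with probability at least $1-\delta/2$ given $O(\gamma^{-2}\tau^{-2}\ln(n/\delta))$ cascades. Computing all $\hat I_{uv}$ takes $O(n^2)$ operations per cascade.

**Proof of Theorem 1.** Set
$$\xi=\frac{\varepsilon s^2}{128},\qquad\varepsilon_0=\frac{\kappa^3\xi}{43},\qquad\tau=\frac{s\gamma\varepsilon_0}{3d},\qquad D=\min\Big\{n,\frac1{s\tau}\Big\}.$$
Since $\kappa\ge\max(s,\gamma)$, the stated bounds on $D$ and $k$ hold. If $D=n$, take $N_v=V\setminus v$. Otherwise use (1), which costs $O((D/\gamma)^2\ln(n/\delta))$ cascades.

Let $\tilde w\in\mathcal W_N$ be $w^\star$ with the weights outside the candidate sets deleted. In both cases, using Proposition 1(i) in the second, we have $|N_v|\le D$ and $\|\tilde w-w^\star\|\le\varepsilon_0$. Proposition 3 then gives
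$$\|g(w^\star)-g(\tilde w)\|\le\xi .$$

Run $t_{\max}=\lceil\log_2(2/\varepsilon)\rceil$ rounds. All iterates lie in $\mathcal W_N$, because $P_{uv}=0$ forces $a_{uv}=0$ in (3). Given the earlier batches, $h^t$ is an average of independent arrays with mean $g(w^\star)-g(w^t)$. Their entries are bounded by
$$\gamma^{-2}\sum_{j\le k}\frac{(2D/\gamma)^j}{j!}\le e\,\gamma^{-2}(2D/\gamma)^k .$$
We require accuracy $\xi/(D+1)$ in every entry. Since $1/s\le e^k$ and $1/\gamma\ge2$, Hoeffding's inequality shows that batches of size $(D/\gamma)^{O(k)}\varepsilon^{-2}\ln(n/(\varepsilon\delta))$ suffice. With probability at least $1-\delta/2$, the errors
$$E^t=h^t-g(w^\star)+g(w^t)$$
then satisfy $\|E^t\|\le\xi$ in every round.

On $\mathcal W_N$ we have $g=\Phi+\Gamma$. Therefore
$$\Phi(w^t)+h^t-\Phi(\tilde w)=\big[\Gamma(\tilde w)-\Gamma(w^t)\big]+\big[g(w^\star)-g(\tilde w)\big]+E^t .$$
Propositions 2 and 3 give
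$$\|w^{t+1}-\tilde w\|\le\frac8{s^2}\Big(\frac{s^2}{16}\|w^t-\tilde w\|+2\xi\Big)=\frac12\|w^t-\tilde w\|+\frac\varepsilon8 .$$
As $\|w^0-\tilde w\|\le1$, the last iterate is within $\varepsilon/2+\varepsilon/4+\varepsilon_0\le\varepsilon$ of $w^\star$.

There are $O(n^2)$ test functions. Each is computed in $O(Dk)$ operations by the usual recursion for elementary symmetric polynomials. This dominates the cost of simulation and inversion. ∎

**Proof of Theorem 2.** Use (1) with $\tau=\varepsilon(\gamma s)^d/(6d)$. By Proposition 1(ii), each omitted parent has strength at most $\varepsilon/(2d)$. Hence, for every $B$,
$$0\le f_v(B)-f_v(B\cap N_v)\le\varepsilon/2.\tag{S2}$$

For $|T|,|U|\le d$, the denominator of (6) is at least $p_0=(\gamma^2s)^d$. Both conditional probabilities in (6) are means of variables bounded by $1/\gamma$. By Hoeffding's inequality and a union bound over $n^{O(d)}$ triples $(v,T,U)$, the stated sample size estimates all of them within $\varepsilon p_0/8$, with probability at least $1-\delta/2$. Since $R_v\le1$, it follows that $|\hat R_v-R_v|\le\varepsilon/2$.

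For the lower bound on $\hat f_v(B)$, choose $T=B\cap N_v\cap\partial v$ in (7). For every $U$, Proposition 4 and (S2) give
$$R_v(T,U)\ge f_v(T)\ge f_v(B)-\varepsilon/2 .$$
For the upper bound, take any admissible $T$ and choose $U=(N_v\cap\partial v)\setminus T$. The sets $N_v\setminus U$ and $T$ contain the same parents of $v$, so
$$R_v(T,U)\le f_v(N_v\setminus U)+\varepsilon/2=f_v(T)+\varepsilon/2\le f_v(B)+\varepsilon/2 .$$
Thus $|\hat f_v(B)-f_v(B)|\le\varepsilon$. There are at most $(|N_v|+1)^{2d}$ ratios per node, which gives the running time.

Finally, let $\varepsilon=\alpha/5$, so that $\partial v\subseteq N_v$. Declare $u\in N_v$ a parent if $\hat f_v(T\cup u)-\hat f_v(T)>2\varepsilon$ for some $T\subseteq N_v$ with $|T|<d$. For a non-parent, every such difference is at most $2\varepsilon$. For a parent, one of them is at least $3\varepsilon$. ∎

### S1.3 Contraction of the bias

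For integers $\ell\ge0$, define
$$\pi(\ell)=\sum_{j=0}^k(-1)^j\,\mathbb P(X\ge j)\binom\ell j .$$
We have $\mathbb E\psi_z=\mathbb E\chi_z=0$, $\mathbb E[y_z\psi_z]=\rho_z$ and $\mathbb E[y_z\chi_z]=1$. By independence of the seeds, for every $C\ni v$,
$$\begin{aligned}
\mathbb E[y^CZ_{vv}]&=\rho^{C\setminus v}\,\pi(|C\cap N_v|),\\
\mathbb E[y^CZ_{uv}]&=\mathbf 1\{u\in C\}\,\rho^{C\setminus\{u,v\}}\,\pi(|C\cap K_{uv}|).
\end{aligned}\tag{S3}$$
Put $\beta=\sqrt{1-\kappa}=\sqrt{(1-s)(1-\gamma)}$, and note that $1-\beta\ge\kappa/2$.

**Lemma 1.** *We have $\pi(0)=1$, and $|\pi(\ell)|\le\eta\beta^{-\ell}$ for $\ell\ge1$, where $\eta=s^2\kappa^3/640$.*

*Proof.* For small $|z|$, put $\zeta=-z/(1-z)$, so that $1-\zeta=1/(1-z)$. Using $\sum_\ell\binom\ell jz^\ell=z^j/(1-z)^{j+1}$, we obtain
$$\sum_{\ell\ge0}\pi(\ell)z^\ell=(1-\zeta)\sum_j\mathbb P(X\ge j)\zeta^j=1-\mathbb E\zeta^{X+1}=1+\frac z{1-z}\Big(\frac{\beta^2-z}{1-z}\Big)^k .$$
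The right side is analytic for $|z|<1$ and equals $1$ at zero. On the circle $|z|=\beta$, we have $|\beta^2-z|=|z\bar z-z|=\beta|1-z|$. The last term therefore has modulus at most
$$\frac{\beta^{k+1}}{1-\beta}\le\frac2\kappa e^{-\kappa k/2}\le\eta .$$
Cauchy's estimate completes the proof. ∎

**Lemma 2.** *For $w,w'\in\mathcal W$ and $\ell\ge2$,*
$$\sum_{|C|=\ell}|\mu^w_v(C)-\mu^{w'}_v(C)|\le\ell\,(1-s)^{\ell-2}\,\|w-w'\|.$$

*Proof.* Write $\Delta=\|w-w'\|$. The backward path visits exactly the distinct nodes $v=v_1,\dots,v_\ell$, in this order, with probability
$$\prod_{i<\ell}w_{v_{i+1}v_i}\cdot\Big(1-\sum_{z\notin\{v_1,\dots,v_\ell\}}w_{zv_\ell}\Big).$$
Replace $w$ by $w'$ one factor at a time.

When an edge factor is replaced, bound the last factor by one, drop the distinctness constraint, and sum over $v_\ell,\dots,v_2$ in that order. The replaced factor contributes at most $\Delta$, and each other edge factor at most $1-s$. These $\ell-1$ replacements contribute at most $(\ell-1)(1-s)^{\ell-2}\Delta$ in total. Replacing the last factor changes it by at most $\Delta$, and contributes at most $(1-s)^{\ell-1}\Delta$. ∎

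**Proof of Proposition 3.** Insert (S3) into (S1). The set $C=\{v\}$ contributes $\Phi_{vv}$ to $g_{vv}$, and the set $C=\{u,v\}$ contributes $\Phi_{uv}$ to $g_{uv}$. Thus $\Gamma_{vv}$ is the sum over sets with $|C|\ge2$, and $\Gamma_{uv}$ is the sum over sets containing $u$ with $|C|\ge3$.

Suppose that $|\pi(j)|\le c\beta^{-j}$ for every argument $j$ occurring in these sums under $w$ or $w'$. A set of size $\ell$ contributes to at most $\ell-1$ off-diagonal entries, and $\rho_z\le1-\gamma$ for all $z$. Lemma 2 gives
$$\begin{aligned}
\sum_{u\in N_v}|\Gamma(w)_{uv}-\Gamma(w')_{uv}|
&\le c\Delta\sum_{\ell\ge3}\ell(\ell-1)\Big(\frac{(1-s)(1-\gamma)}{\beta}\Big)^{\ell-2}\le\frac{2c\Delta}{(1-\beta)^3},\\
|\Gamma(w)_{vv}-\Gamma(w')_{vv}|
&\le c\Delta\,\frac{1-\gamma}\beta\sum_{\ell\ge2}\ell\beta^{\ell-2}\le\frac{3c\Delta}{(1-\beta)^2}.
\end{aligned}$$
The second line uses $(1-\gamma)/\beta\le\sqrt2$. Hence
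$$\|\Gamma(w)-\Gamma(w')\|\le40\,c\,\kappa^{-3}\Delta.\tag{S4}$$

By Lemma 1, $c=1$ is always admissible. In addition, $\|\Phi(w)-\Phi(w')\|\le3\Delta$, because $s_v$ and $s_u+w_{vu}$ lie in $[0,1]$ and each changes by at most $\Delta$. This proves the first claim.

Now let $w,w'\in\mathcal W_N$. The second node of any backward path from $v$ lies in $N_v$. So $|C\cap N_v|\ge1$ in every term of $\Gamma_{vv}$. For a term of $\Gamma_{uv}$, the path has at least three nodes. If its second node is not $u$, that node lies in $K_{uv}$. If the second node is $u$, the third lies in $N_u\setminus v\subseteq K_{uv}$.

The argument $j=0$ therefore never occurs, and $c=\eta$ is admissible. Since $40\eta\kappa^{-3}=s^2/16$, the second claim follows from (S4). ∎

### S1.4 Stable inversion

**Proof of Proposition 2.** Let $E=\|p-\Phi(w)\|$. Passing from $p$ to $(\sigma,P)$ does not increase the error in any entry. Fix $u\ne v$, and write $a=w_{uv}$ and $b=w_{vu}$. Let $\hat a,\hat b$ be the corresponding solution of (3), and define
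$$\nu_1=\Phi(w)_{uv}-P_{uv}-a(s_u-\sigma_u),\qquad \nu_2=\Phi(w)_{vu}-P_{vu}-b(s_v-\sigma_v).$$
Subtracting (3) from (2) gives the exact identities
$$\begin{aligned}
(\sigma_u+\hat b)(a-\hat a)+a\,(b-\hat b)&=\nu_1,\\
\hat b\,(a-\hat a)+(\sigma_v+a)(b-\hat b)&=\nu_2 .
\end{aligned}$$
The determinant is $\sigma_u(\sigma_v+a)+\hat b\sigma_v\ge s(\sigma_v+a)\ge s^2$. By Cramer's rule,
$$|a-\hat a|\le\frac{|\nu_1|}s+\frac{a|\nu_2|}{s^2}\le\frac{|\Phi(w)_{uv}-P_{uv}|+w_{uv}E}{s}+\frac{2w_{uv}E}{s^2}.$$
Summing over $u$ bounds the $\ell_1$ error of the weights entering $v$ by $4E/s^2$.

Rescaling moves these weights, in $\ell_1$, by the excess of their sum over $1-s$. Since $\sum_uw_{uv}\le1-s$, the excess is also at most $4E/s^2$. ∎

### S1.5 Candidate sets and the seed swap

**Proof of Proposition 1.** Every selected node has $I_{uv}\ge\tau$, and every omitted node has $I_{uv}<3\tau$.

i) By (S1),
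$$I_{uv}=\sum_{C\ni u}\mu_v^{w^\star}(C)\,\rho^{C\setminus u}.$$
The term $C=\{u,v\}$ gives $I_{uv}\ge s\gamma w^\star_{uv}$. Also,
$$\sum_{u\ne v}I_{uv}\le\mathbb E|C_v|-1\le\sum_{j\ge1}(1-s)^j\le1/s .$$
Both claims follow.

ii) Coupling two cascades through the same thresholds gives
$$I_{uv}=\mathbb P\big(v\notin A(S\setminus u),\ v\in A(S\cup u)\big).$$
Call a node $z$ *immune* if $\theta_z>1-s$. An immune node is active only if it is seeded. For a parent $u$, choose $T\subseteq\partial v\setminus u$ attaining $\alpha_{uv}$. The displayed event occurs when all of the following hold:

- the seeds in $\partial v\setminus u$ are exactly $T$, and $v$ is not a seed;
- all nodes of $\partial v\setminus T$ are immune;
- $f_v(T)<\theta_v\le f_v(T\cup u)$.

Hence $I_{uv}\ge(\gamma s)^d\alpha_{uv}$. The variables $\sqrt{q_u\rho_u}\,\chi_u$ are orthonormal with mean zero, so Bessel's inequality gives
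$$\sum_{u\ne v}q_u\rho_uI_{uv}^2\le\operatorname{Var}(x_v)\le1/4 .$$
Since $q_u\rho_u\ge\gamma/2$, the bound on $|N_v|$ follows. ∎

**Proof of Proposition 4.** Put $S'=S\setminus v$. Let $B$ be the final set reached from $S'$ when $v$ is forbidden to activate. Let $A^+=A(S'\cup v)$, using the same thresholds. Then $S'\subseteq B\subseteq A^+\setminus v$. The triple $(S',B,A^+)$ is independent of $\theta_v$ and of whether $v$ is a seed.

Suppose that $v\notin S$. If $f_v(B)<\theta_v$, then $A=B$. Otherwise $v\in A$, because $B\subseteq A$. In that case $A$ contains $S'\cup v$ and admits no further activation, so $A\supseteq A^+$. Monotonicity gives the reverse inclusion, and hence $A=A^+$.

Let $\mathcal E=\{T\subseteq S',\ U\cap A^+=\emptyset\}$. The denominator of (6) is $\mathbb P(\mathcal E)$. By the preceding paragraph, the numerator is $\mathbb E[f_v(B)\mathbf 1_{\mathcal E}]$. Thus
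$$R_v(T,U)=\mathbb E[f_v(B)\mid\mathcal E].$$
On $\mathcal E$ we have $T\subseteq B\subseteq V\setminus(U\cup v)$, which gives both inequalities.

Finally, $\mathcal E$ occurs whenever all nodes of $T$ are seeded and all nodes of $U$ are unseeded and immune. This has probability at least $\gamma^{|T|}(\gamma s)^{|U|}$. ∎

### S1.6 Unknown seed probabilities

Estimate all $q_u$ within $\omega$ from $O(\omega^{-2}\ln(n/\delta))$ additional cascades, and clip the estimates to $[\gamma,1-\gamma]$. On this interval, each of $\psi_u$, $\chi_u$, $1/q_u$ and $1/\rho_u$ is bounded by $\gamma^{-1}$ and is $\gamma^{-2}$-Lipschitz in $q_u$.

Substituting the estimates therefore changes each $Z_{uv}$ by at most $(D/\gamma)^{O(k)}\omega$, for every seed set. It changes every other averaged variable by at most $\gamma^{-2}\omega$. Choose $\omega$ so that these changes use half of each error tolerance in Appendix S1.2, and leave the other half for sampling error. The simulations reuse observed seed sets and do not need $q$. Theorems 1 and 2 thus hold with the same bounds.

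## S2 Proof of the lower bounds

In each part we construct two networks, of which only the second contains the edge $u\to v$. Distinguishing them with probability $2/3$ requires the laws of the samples to be at total variation distance at least $1/3$. Nodes not mentioned are isolated.

**Proof of Theorem 3(i).** Let every seed probability be $1/2$. Take nodes $u,v$ and two groups $G_0,G_1$, each of size $L=d-1$. Every node of $G_0$ has the single parent $u$, with weight $1/2$. The node $u$ and the nodes of $G_1$ have no parents.

In network $i\in\{0,1\}$, the node $v$ receives weight $1/(3L)$ from each node of $G_i$. In network $1$, it also receives weight $1/12$ from $u$. Both networks have slack $1/2$ and in-degree at most $d$.

Since $v$ has no children, all observations other than its outcome have the same law in both networks. Given those observations, an unseeded $v$ activates with probability $F_i$, its total active incoming weight. Conditionally on the state of $u$, both $F_0$ and $F_1$ have variance at most $1/(36L)$ and mean
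$$c=\tfrac16+\tfrac1{12}\mathbf 1\{u\in S\}.$$
Compare each network with the reference model in which an unseeded $v$ activates with probability $c$. The Kullback–Leibler divergence per cascade is at most
$$\mathbb E\,\frac{(F_i-c)^2}{c(1-c)}\le\frac1{5L}.$$
By Pinsker's inequality and the triangle inequality, the laws of $m$ cascades from the two networks are within $2\sqrt{m/(10L)}$ in total variation. This is less than $1/3$ when $m<L/4$. ∎

**Proof of Theorem 3(ii).** Let every seed probability be $1-\gamma$. Take a node $u$ without parents, a group $G$ of $d-1$ nodes with $f_z(B)=(1-s)\mathbf 1\{u\in B\}$ for $z\in G$, and a node $v$. The two networks have
$$f_v(B)=\tfrac12\mathbf 1\{B\cap G\ne\emptyset\}\qquad\text{and}\qquad f_v(B)=\tfrac12\mathbf 1\{B\cap(G\cup u)\ne\emptyset\}.$$
The edge $u\to v$ has strength $0$ in the first and $1/2$ in the second.

With shared seeds and thresholds, the final sets can differ only if $u$ is active and every node of $G$ is unseeded and immune. This has probability at most $(\gamma s)^{d-1}$. The laws of $m$ cascades are therefore within $m(\gamma s)^{d-1}$ in total variation, which gives the bound. ∎
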